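# Instability and replica symmetry breaking for global minimizers of $l_p$-regularization problems with Gaussian data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the global minimizer of $l_p$-regularized least squares when the matrix is Gaussian with proportional dimensions, the noise is Gaussian with fixed positive variance, and the signal has bounded mean square and a positive fraction of zero entries. Three results are proved for every fixed $p\in(0,1)$ and every fixed regularization parameter. First, with high probability the minimizer is a fixed point of the thresholding operator for step sizes well beyond the classical range. This raises the lower bound on its nonzero entries. Second, adding any fixed nonzero number to a single measurement changes the signed support in a positive fraction of all coordinates, with probability bounded away from zero. Third, the replica symmetric formula for the optimal value, which is exact for the LASSO, is too small by an amount proportional to the dimension.

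**Keywords:** $l_p$-regularization, Global minimizer, Thresholding operator, Instability, Replica symmetry breaking

**Mathematics Subject Classification:** 90C26, 62J07, 82B44

## Background

We consider the $l_p$-regularization problem

$$\min_{s\in\mathbb R^n} f(s):=\|As-b\|^2+\lambda\|s\|_p^p,\tag{1}$$

where $A\in\mathbb R^{m\times n}$, $\lambda>0$ and $0<p<1$. Let $H_\lambda(y)$ be the set of minimizers of $\|s-y\|^2+\lambda\|s\|_p^p$. Extending Xu et al. (2012), Jiao et al. (2016) proved that every global minimizer satisfies

$$s^*\in H_{\lambda\mu}\big(s^*+\mu A^T(b-As^*)\big)\tag{2}$$

for $0<\mu\le\|A\|^{-2}$. In each coordinate, $H_{\lambda\mu}$ jumps from $0$ to magnitude $(\lambda\mu(1-p))^{1/(2-p)}$, so this number bounds the nonzero entries from below. Chen et al. (2010) gave related bounds for local minimizers.

The jump also makes $s^*$ discontinuous in $b$. For $A=I$ the effect is mild, because one measurement influences one coordinate. This paper examines the effect in the standard random model

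$$A_{kj}\sim N(0,1/m),\qquad b=As^\circ+w,\qquad w\sim N(0,\sigma^2I),\tag{3}$$

where all entries of $A$ and $w$ are independent. **Throughout, $p,\lambda,\sigma>0$ and $K\ge1$ are fixed, $n$ is large, and $K^{-1}\le m/n\le K$. The signal $s^\circ$ is deterministic, satisfies $\|s^\circ\|^2\le Kn$, and has at least $n/K$ zero entries.**

In this model the LASSO behaves like scalar thresholding of $s^\circ$ in Gaussian noise (Bayati and Montanari 2012; Thrampoulidis et al. 2018). Rangan et al. (2012) derived the corresponding description for nonconvex penalties by assuming replica symmetry. Zheng et al. (2017) used that assumption to compare global $l_p$ and $l_1$ minimizers.

Nonrigorous calculations indicate that the assumption fails for discontinuous thresholding (Kabashima et al. 2009; Bereyhi et al. 2017), through the mechanism of de Almeida and Thouless (1978). For the Sherrington–Kirkpatrick spin glass, such failure is a theorem (Toninelli 2002; Auffinger et al. 2020), and jumps of macroscopic size have been predicted (Le Doussal et al. 2012). In statistics, Breiman (1996) argued that subset selection is unstable. We know of no published proof of replica symmetry breaking or of macroscopic instability for (1) under (3).

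We prove both. The main result, Theorem 2, says that replacing $b_1$ by $b_1+t$, for any fixed $t\ne0$, changes the signed support of $s^*$ in at least $c_tn$ coordinates with probability at least $c_t>0$. The fitted vector $As^*$ then moves a distance of order $\sqrt n$. For a convex penalty it moves at most $|t|$.

The proof examines ties between minimizers. In a tie between nearby minimizers, almost every entering variable must sit at a threshold determined by the Hessian. We show that the jump of $H_\lambda$ forces variables, with positive probability, to enter strictly below that threshold. Hence ties between distant minimizers must occur.

"Technical preliminaries" introduces a measure on near ties. "Lower bound and optimality conditions" strengthens (2) and treats nearby ties. "Ties between distant states" contains the central estimate. "Instability under a change of one measurement" and "Failure of the replica symmetric formula" derive its two consequences.

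## Technical preliminaries

Positive constants $c,C$ depend only on $p,\lambda,\sigma,K$, unless stated otherwise. All estimates are uniform for noise levels in $[\sigma,2\sigma]$. An event is *overwhelming* if it fails with probability at most $e^{-c'n}$, where $c'>0$ may also depend on previously fixed parameters. We use Gaussian concentration, volumetric net bounds, and the Hanson–Wright, Sudakov–Fernique and Sudakov inequalities (Vershynin 2018).

Let $a_j$ be the columns of $A$, and put

$$G=\Big[A,\ \frac{w}{\sigma\sqrt m}\Big],\qquad x=(s^\circ-s,\ \sigma\sqrt m),\qquad u=As,\qquad r=b-u=Gx.$$

Write $\rho(s)=\lambda\|s\|_p^p$ and $F=\min f$. The entries of $G$ are independent $N(0,1/m)$ variables, and $\|G\|\le C_0$ is overwhelming for a suitable $C_0$.

The minimizer $s^*$ is almost surely unique. Indeed, $F$ is locally Lipschitz in $G$, and where it is differentiable its gradient equals $2rx^T$ for every minimizer. This matrix determines $r$ and then $x$, since stationarity and $b\ne0$ imply $r\ne0$.

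Suppose $\|G\|<4C_0$. Choose a constant $\ell>0$ so small that

$$f(s+s_je_j)+f(s-s_je_j)-2f(s)=2\|a_j\|^2s_j^2-\lambda(2-2^p)|s_j|^p\le-c|s_j|^p$$

whenever $|s_j|\le2\ell$. For $T\in\{-1,0,1\}^n$, let $\mathcal R_T$ consist of the vectors with sign pattern $T$ whose nonzero entries have magnitude at least $\ell$. Put $f_T=\min_{\mathcal R_T}f$. The inequality above gives $F=\min_Tf_T$.

**Definition 1** A *state* is a minimizer of $f$ on some $\mathcal R_T$ with $f_T<F+n^{-3}$. For a state $s$ with support $S$, put

$$D=\operatorname{diag}\big(\tfrac12\lambda p(1-p)|s_j|^{p-2}\big)_{j\in S},\qquad \Lambda=A_S^TA_S-D.$$

Thus $2\Lambda$ is the Hessian on the support. A qualitative form of its nondegeneracy appears in Hu et al. (2021).

**Lemma 1** *Suppose $\|G\|<4C_0$. Every state satisfies $f(s)\le Cn$, $\|A^Tr\|_\infty\le C$, $\Lambda\succeq n^{-C}I$, and*

$$|s_j|>2\ell,\qquad a_j^Tr=\tfrac12\lambda p\operatorname{sign}(s_j)|s_j|^{p-1}\qquad(j\in S).\tag{4}$$

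*Each sign pattern has at most one state, and this state depends smoothly on $G$.*

*Proof* We have $F\le\|b\|^2\le Cn$. A point with some $|s_j|\in[\ell,2\ell]$ has value at least $F+c$. Hence a state is interior to its region, which gives (4). Comparison with $s\pm e_j$ bounds $|a_j^Tr|$.

All even coefficients of positive degree in the series of $(1+y)^p$ are negative. For a unit vector $z$ supported on $S$, it follows that

$$0\le f(s+\ell z)+f(s-\ell z)-2f(s)\le2\ell^2z^T\Lambda z-c\sum_{j\in S}|s_j|^{p-4}z_j^4.$$

Since $|s_j|\le(Cn)^{1/p}$, we obtain $\Lambda\succeq n^{-C}I$.

By convexity of $y^{p-2}$, the Hessian is positive definite on the segment between two states with the same signs. The two states therefore coincide. The unique minimizer is continuous in $G$, and the implicit function theorem makes it smooth. □

By (4), $u^Tr=\frac p2\rho(s)\ge0$. Hence $\|u\|\le\|b\|$ and $b^Tr\ge\|r\|^2$.

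**Lemma 2** *With overwhelming probability, all states $s,s'$ satisfy*

$$\|s\|\le C\sqrt n,\qquad\|A^Tr\|\ge c\sqrt n,\qquad\|r\|\ge c\sqrt n,\qquad\|s-s'\|\le C\|r-r'\|.$$

*Moreover, $\|Az\|\ge c\|z\|$ whenever $z$ is supported on the support of a state.*

*Proof* We first show that $|S|\le(1-2\theta)m$ for a constant $\theta>0$. Since $\Lambda\succ0$, we have $|S|\le m$, and the squared distance from $a_j$ to the span of the other columns in $S$ is at least $D_{jj}$. Since $\rho(s)\le Cn$, all but $m/4$ indices of $S$ have $D_{jj}\ge c_1$.

If $|S|>(1-2\theta)m$, order $S$ so that $N$ such indices come last. For a fixed choice of $S$ and these indices, their squared Gram–Schmidt distances are independent variables $\chi^2_k/m$ with $k\le2\theta m+N$. For small $\theta$, they are all at least $c_1$ with probability at most $e^{-Nc_1m/8}$. A large constant $N$ allows a union bound over the at most $2^nn^N$ choices.

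Next, on $\|G\|\le C_0$, a net argument bounds the probability that a unit vector with at most $(1-\theta)m$ nonzero entries has $\|Az\|\le\epsilon$ by

$$2^n(C/\epsilon)^{(1-\theta)m}(C\epsilon)^m.$$

For small $\epsilon$ this proves the last assertion. It also gives $\|s\|\le C\|u\|\le C\sqrt n$.

Fix a small $\theta'>0$. If $|S|>\theta'n$, half the nonzero entries are bounded by a constant, and (4) gives $\|A^Tr\|\ge c\sqrt n$. For a fixed $S$ with $|S|\le\theta'n$, condition on $A$. The distance from $A^Tw$ to the affine space $\{A^TA(s-s^\circ):\operatorname{supp}s\subseteq S\}$ has mean square at least $\sigma^2(\|A\|_F^2-|S|\|A\|^2)$. This exceeds $\sigma^2n/2$ with overwhelming probability. Concentration and a union bound over $S$ again give $\|A^Tr\|\ge c\sqrt n$. The bound on $\|r\|$ follows.

If $\|s-s'\|\le\ell\sqrt{\theta m}$, then $|S\cup S'|\le(1-\theta)m$, and the bound for pairs is already proved. Otherwise it suffices to exclude $\|r-r'\|\le\epsilon\sqrt n$ for a small constant $\epsilon$. Approximate $s,s'$ within $\epsilon\sqrt n$ by net points $\hat s,\hat s'$ in their regions. There are at most $C^n\epsilon^{-|S|-|S'|}$ choices for given signs. These points would satisfy:

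- $\|A(\hat s-\hat s')\|\le C\epsilon\sqrt n$;
- $\|\hat r\|\ge c\sqrt n$, and $A_{S\cup S'}^T\hat r$ lies within $C\epsilon\sqrt n$ of a vector determined by $\hat s,\hat s'$ through (4).

The first event has probability at most $(C\epsilon)^m$. Given $G\hat x$ and $G\hat x'$, the vector $A_{S\cup S'}^T\hat r$ is Gaussian, with covariance $\|\hat r\|^2I/m$ on a subspace of codimension at most two. The second event therefore has conditional probability at most $C^n\epsilon^{|S\cup S'|-2}$. Since $|S\cap S'|\le(1-2\theta)m$, the union bound is at most $C^n\epsilon^{2\theta m-2}$. □

We now average over states. Define weights

$$\pi_T=\big(n^4(F_*-f_T)\big)_+^n,\qquad\gamma_T=n^5\pi_T^{1-1/n},\qquad\Gamma=\sum_T\gamma_T,$$

where $F_*$ is determined by $\sum_T\pi_T=1$. Since $F_*\le F+n^{-4}$, only states receive weight, and the $\pi_T$ are $C^1$ in $G$. Hölder's inequality gives $\Gamma\le3n^5$. Write $\langle\varphi\rangle=\sum_T\pi_T\varphi(s_T)$, where $s_T$ is the state with pattern $T$.

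**Definition 2** The measure $\Omega=\Omega_0+\Omega_1$ has two parts.

- $\Omega_1$ gives mass $\gamma_T\gamma_{T'}/\Gamma$ to each ordered *finite pair* $(s,s')=(s_T,s_{T'})$ with $T\ne T'$. On it, $\Delta\varphi=\varphi(s')-\varphi(s)$.
- $\Omega_0$ gives mass $\pi_T$ to each *infinitesimal pair* $(s_T,z)$, where $z$ is a column of $\Lambda^{-1/2}$. On it, $\Delta\varphi$ is the derivative of $\varphi$ in direction $z$.

Put $\omega=\mathbb E\Omega$, $\omega_k=\mathbb E\Omega_k$ and $d=\|\Delta r\|^2/m$.

Let $\partial$ be a derivative in the data, taken at fixed $s$ when applied to $\varphi$ or $f$. On its support, a state moves by $-(2\Lambda)^{-1}\nabla_s\partial f$. Also $\partial\pi_T=\gamma_T(\partial F_*-\partial f_T)$, and these derivatives sum to zero. Consequently,

$$\partial\langle\varphi\rangle=\langle\partial\varphi\rangle-\tfrac12\Omega[\Delta\varphi\,\Delta\partial f].\tag{5}$$

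In particular, $\nabla_b\langle u\rangle=\Omega[\Delta r\Delta r^T]$. This is a smoothed form of the division of degrees of freedom into a continuous part and a search part (Tibshirani 2015; Mikkelsen and Hansen 2018).

Expectations involving states are understood with a Lipschitz cutoff equal to one for $\|G\|\le2C_0$ and zero for $\|G\|\ge3C_0$. By Lemma 1, all integrands and masses below are then polynomially bounded in $n$. Thus the cutoff, and the complement of any overwhelming event, contribute exponentially small errors, which we omit.

**Lemma 3** *Let $R=\|r\|^2/m$ and $W=w^Tr/m$. Then*

$$\omega[d]\le C,\qquad\omega\big[(\Delta R)^2+(\Delta W)^2+(b^T\Delta r/m)^2\big]\le Cm^{-1/2}.$$

*Proof* Gaussian integration by parts in $w$ gives $\sigma^2m\,\omega[d]=\mathbb E\,w^T\langle u\rangle\le Cm$. Applied to the field $yy^T\langle u\rangle$, with $y=w$ or $y=b$, it gives

$$\omega[(y^T\Delta r)^2]=\mathbb E\big[(w^Ty/\sigma^2-m-1)\,y^T\langle u\rangle\big]\le Cm^{3/2}.$$

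It remains to treat $R$. For finite pairs, use $b^Tr=(1-\frac p2)\|r\|^2+\frac p2f(s)$ and $|\Delta f|\le n^{-4}$. For infinitesimal pairs, (4) gives $\Lambda s_S=A_S^T(b-(2-p)r)$. Since $s_S^T\Lambda s_S\le Cn$, we obtain

$$\|\Lambda^{-1/2}A_S^Tr\|^2\le2\|\Lambda^{-1/2}A_S^Tb\|^2+Cn.\qquad□$$

Let $a\sim N(0,I/m)$ be independent of the data. A superscript $t$ will refer to the data $(A,b+ta)$, and $u_t$ denotes the fitted vector of their global minimizer. These data follow (3) with variance $\sigma_t^2=\sigma^2+t^2/m$. Given them, $a$ is Gaussian with mean $t(w+ta)/(m\sigma_t^2)$ and covariance $\sigma^2I/(m\sigma_t^2)$. For bounded $t$, it follows that

$$\frac{\mathrm d}{\mathrm dt}a^T\langle u\rangle^t=\Omega^t[(a^T\Delta r)^2],\qquad(1-o(1))d\le\mathbb E\big[(a^T\Delta r)^2\mid A,b+ta\big]\le Cd.\tag{6}$$

Define the nonnegative convex function

$$\psi(v)=\max_s\{2v^T(As-u_0)-f(s)+F\}.$$

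Its maximum is attained at the global minimizer for $b+v$.

**Lemma 4** *For $t$ in a bounded interval, on which $C$ may depend, the following hold.*

1. *The second moments of $a^Tu_t$ and $a^T\langle u\rangle^t$ are at most $C$, and $\mathbb E\psi(ta)\le Ct^2$.*
2. *With probability $1-o(1)$, the global minimizer is the only state.*
3. *$b^T(u_t-u_0)/m\to0$ in probability.*

*Proof* The conditional law of $a$ gives the moment bounds and $|\mathbb E\,a^Tu_t|\le C|t|$. Since $\psi(ta)\le2t\,a^T(u_t-u_0)$, part 1 follows.

On the event of Lemma 2, a second state has $\|u'-u_0\|\ge c$. Its existence implies $\mathbb E_a\psi(a/n)\ge cn^{-3/2}-n^{-3}$. Part 1 and Markov's inequality prove part 2.

Finally,

$$\frac{\mathrm d}{\mathrm dt}\frac{(b+ta)^T\langle u\rangle^t}{m}=\frac{a^T\langle u\rangle^t}{m}+\Omega^t\Big[\frac{(b+ta)^T\Delta r}{m}\,a^T\Delta r\Big].$$

By (6), Lemma 3 and Cauchy–Schwarz, its expected absolute value is $O(m^{-1/4})$. Integration and part 2 prove part 3. □

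## Lower bound and optimality conditions

A state depends on every column of $A$. We first show that sparse combinations of columns nevertheless behave as if they were independent of its Hessian. The tool is perturbation by an independent copy, a familiar device in the study of Gaussian extrema (Chatterjee 2014).

Let $\mathcal B$ be the ball $\|s\|\le C\sqrt n$ from Lemma 2, and let $\Phi$ be a median of $\min_{\mathcal B}f$. The square root of this minimum is $C\sqrt n$-Lipschitz in $G$. Hence, for every fixed $\epsilon>0$,

$$|F-\Phi|\le\epsilon n\quad\text{with overwhelming probability}.\tag{7}$$

Let $\mathcal N_\epsilon(G)$ consist of the $s\in\mathcal B$ such that $f(s)\le\Phi+\epsilon n$ and $\|r\|$ is at least half its lower bound in Lemma 2. Write $\mathsf w(\mathcal S)=\mathbb E\sup_{s\in\mathcal S}g^Ts$, with $g$ standard Gaussian, for the Gaussian width.

**Lemma 5** *Fix $0<\epsilon\le1/2$. With overwhelming probability, $\mathsf w(\mathcal N_\epsilon(G))\le C\sqrt\epsilon\,n$. Consequently this set is covered by $\exp(C\epsilon n/\delta^2)$ balls of radius $\delta\sqrt n$, for every $\delta>0$.*

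*Proof* Let $G'$ be an independent copy of $G$. On $\|G'\|\le C_0$, replacing $G$ by $\sqrt{1-\epsilon}\,G+\sqrt\epsilon\,G'$ changes the value at $s\in\mathcal B$ to at most

$$f(s)+2\sqrt{\epsilon(1-\epsilon)}\,r^TG'x+C\epsilon n.$$

Applying (7) to the new matrix gives $\sup_{\mathcal N_\epsilon(G)}(-r^TG'x)\le C\sqrt\epsilon\,n$ with overwhelming probability. For $G$ outside an exponentially small set, the same bound holds for the conditional median. By concentration it holds for the conditional mean.

The last column of $rx^T-r'x'^T$ is $\sigma\sqrt m(r-r')$. Together with $\|r\|\ge c\sqrt n$ and $\|x'\|\le C\sqrt n$, this gives

$$\|rx^T-r'x'^T\|_F\ge c\sqrt m\,\|s-s'\|.$$

The Sudakov–Fernique inequality now bounds the width, and Sudakov's inequality bounds the covering number. □

**Lemma 6** *For every $\kappa>0$ there is $\theta>0$ such that, with overwhelming probability, every state satisfies $W\ge c$ and*

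$$\|(s-s^\circ)_J\|\le\kappa\sqrt n\qquad\text{whenever }|J|\le\theta n.$$

*Proof* Fix a unit vector $e\in\mathbb R^{n+1}$ and a small $\vartheta>0$. We claim that every state satisfies

$$e^Tx\le C(e^TG^Tr)_++C\vartheta\sqrt n\tag{8}$$

with overwhelming probability, at a rate independent of $e$.

Put $v=Ge$, $\hat v=v/\|v\|$ and $g=(I-ee^T)G^T\hat v$. The vector $g$ is Gaussian on $e^\perp$ with covariance $I/m$, and it is independent of $G-\hat vg^T$. For an independent copy $g'$, set

$$g_1=g\cos\vartheta+g'\sin\vartheta,\qquad g_2=g\sin\vartheta-g'\cos\vartheta.$$

Then $G_1=G+\hat v(g_1-g)^T$ has the law of $G$ and is independent of $g_2$.

Consider any state chosen as a function of $G$, for example the first one violating (8). With overwhelming probability, $|g'^Tx|\le\vartheta^4\sqrt m$ and $1/2\le\|v\|\le2$. The numbers $y_1=\hat v^Tr/\sqrt m$ and $y_2=-g^Tx/\sqrt m$ are bounded. Passing to $G_1$ changes both $\|r\|^2$ and $f(s)$ by

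$$m\big(2y_1y_2(1-\cos\vartheta)+O(\vartheta^4)\big).$$

By (7), $s\in\mathcal N_\epsilon(G_1)$ for a positive multiple $\epsilon$ of $\vartheta^4$ with $\epsilon\le C\vartheta^2(y_1y_2)_++C\vartheta^4$. There are boundedly many such multiples, so Lemma 5 and concentration give $|g_2^Tx|\le C\sqrt{\epsilon m}$.

On the other hand, $|g_2^Tx|\ge(|y_2|\sin\vartheta-\vartheta^4)\sqrt m$. Thus $y_2^2\le C(y_1y_2)_++C\vartheta^2$, and so $y_2\le C(y_1)_++C\vartheta$. The identity $\|v\|e^Tx=(y_1+y_2)\sqrt m$ proves (8).

Taking $e=e_{n+1}$ gives $W\ge c$. If $e$ is supported on at most $\theta n$ of the first $n$ coordinates, Lemma 1 gives $|e^TG^Tr|\le C\sqrt{\theta n}$. Choose $\vartheta$ small, and then $\theta$ small. A union bound over $1/2$-nets of these coordinate spheres finishes the proof. □

For $\eta\in(0,1)$ and a state $s$, define

$$\chi(s)=\frac1m\operatorname{tr}\big(A_S(\Lambda+\eta I)^{-1}A_S^T\big),\qquad\alpha(s)=1-\chi(s).$$

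The constants $c,C$ remain independent of $\eta$.

**Lemma 7** *For fixed $\eta,\kappa\in(0,1)$ there is $\theta>0$ such that the following holds with overwhelming probability. Let $s$ be any state, $|J|\le\theta n$ and $U=S\setminus J$. Let $\tilde D$ be diagonal on $U$, with*

$$0\preceq\tilde D\preceq\lambda\ell^{p-2}I,\qquad\|\tilde D-D_U\|_F^2\le\theta n,\qquad\tilde\Lambda:=A_U^TA_U-\tilde D\succeq0.$$

*For every unit vector $z$ supported on $J$, the vectors $v=Az$ and $y=(\tilde\Lambda+\eta I)^{-1}A_U^Tv$ satisfy*

$$\big|\|v\|^2-v^TA_Uy-\alpha(s)\big|\le\kappa,\qquad\|y\|_\infty\le\kappa.\tag{9}$$

*Proof* We choose small parameters in the order $\xi,\delta,\epsilon,\theta$. Fix $J$, and obtain $G'$ by resampling the columns in $J$. By Lemma 6 and (7), every state belongs to $\mathcal N_\epsilon(G')$. Cover $\mathcal N_\epsilon(G')\cap\bigcup_T\mathcal R_T$ as in Lemma 5, with centers in that set.

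For a center near $s$, the set $U$ differs from its support in at most $C(\delta^2+\theta)n$ places. The entries of $\tilde D$ agree with the center's matrix $D$ within $\xi$, except at $C(\delta^2+\theta)n/\xi^2$ places. Record the exceptional places and round the entries there to multiples of $\xi$.

This produces a family of pairs $(U,\hat D)$, determined by $G'$ and $J$, that approximates every admissible $\tilde D$ within $\xi$ in operator norm. Its size is at most $e^{\iota n}$, where $\iota$ can be made arbitrarily small. Retain only pairs with $U\cap J=\emptyset$ and $A_U^TA_U-\hat D+\eta I\succeq\eta I/2$.

For fixed $z$, the vector $v\sim N(0,I/m)$ is independent of $G'$. For each retained pair, the Hanson–Wright inequality and Gaussian tail bounds give (9) with error $\kappa/3$, provided $\alpha(s)$ is replaced by the conditional mean. The failure probability is at most $e^{-c(\eta,\kappa)n}$. Take a union bound over the family, over $J$, and over a $\xi$-net for $z$. Passing to general $z$ and $\tilde D$ costs at most $C\xi/\eta^2$.

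It remains to compare the normalized traces. Replacing $\tilde D$ by $D_U$ costs at most $C\sqrt\theta/\eta^2$, by the resolvent identity. Restoring $S\cap J$ is a perturbation of rank at most $\theta n$ and norm at most $C/\eta$, so it costs at most $C\theta/\eta$. □

We will repeatedly use the following trial point. Let $s$ be a state, $U\subseteq S$, and $y=(\Lambda_{UU}+\eta I)^{-1}A_U^Tv$. If $|t|\|y\|_\infty\le\ell$, then (4), Taylor's formula and $y^T\Lambda_{UU}y\le v^TA_Uy$ give

$$\|r-tv+tA_Uy\|^2+\rho(s-ty)\le f(s)-2tv^Tr+t^2(\|v\|^2-v^TA_Uy)+C|t|^3\|y\|_\infty\|y\|^2.\tag{10}$$

Accordingly, define the cost of moving coordinate $j$ while the rest of the support adjusts:

$$q_j(s,t)=\alpha(s)t^2-2t\,a_j^Tr+\lambda|s_j+t|^p-\lambda|s_j|^p.$$

**Theorem 1** *Assume (3), and fix $\eta,\kappa\in(0,1)$. With overwhelming probability, every state satisfies $\alpha(s)\ge c$ and, for all $j$ and $t$,*

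$$q_j(s,t)\ge-\kappa\min(t^2,C)-(f(s)-F).\tag{11}$$

*In particular, the global minimizer satisfies (2) for all $0<\mu\le(\alpha(s^*)+\kappa)^{-1}$, and its nonzero entries satisfy*

$$|s_j^*|\ge\left(\frac{\lambda(1-p)}{\alpha(s^*)+\kappa}\right)^{1/(2-p)}.$$

*Proof* We may assume that $\kappa$ is small. Fix a constant $M$. Apply (10) with $v=a_j$ and $U=S\setminus\{j\}$, using Lemma 7 with sufficiently small error. This gives $q_j(s,t)\ge-\kappa t^2-(f(s)-F)$ for $|t|\le M$.

By Lemma 2, some $j$ has $|a_j^Tr|\ge c$. Choose $t$ of the same sign and of large constant magnitude, and take $M\ge|t|$. Since $\big||s_j+t|^p-|s_j|^p\big|\le|t|^p$, we obtain $\alpha(s)\ge c$. As $\|A^Tr\|_\infty\le C$, all $q_j(s,t)$ are then positive for $|t|>M$, if $M$ is large enough. This proves (11).

For $s=s^*$ and $1/\mu\ge\alpha(s^*)+\kappa$, inequality (11) gives the scalar minimality required by (2). The bound on the entries follows from the jump of $H_{\lambda\mu}$. □

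*Remark 1* Lemma 2 gives $\chi(s^*)\ge(1-C\eta)\|s^*\|_0/m$. Hence (2) holds for steps up to nearly $m/(m-\|s^*\|_0)$, whereas $\|A\|^{-2}\approx(1+\sqrt{n/m})^{-2}$. The quantity $\chi$ plays the role of the Onsager correction in message passing (Donoho et al. 2009).

The next result says that the changes between two nearby states have almost zero cost.

**Proposition 1** *For every $\eta$ there is $\epsilon>0$ such that the following holds with overwhelming probability. If $s,s'$ are states, $z=s'-s$ satisfies $\|z\|^2\le\epsilon n$, and $J$ is the set where their signs differ, then*

$$\sum_{j\in J}q_j(s,z_j)_+\le8\eta\|z\|^2.$$

*Proof* Put $U=S\setminus J=S'\setminus J$ and $v=A_Jz_J$. Let $\tilde D$ be the average of $D_U$ along the segment from $s_U$ to $s'_U$. By convexity, $\tilde D\preceq(D_U+D'_U)/2$, so $\tilde\Lambda\succeq0$. Subtracting the two equations (4) gives $\tilde\Lambda z_U=-A_U^Tv$. Hence

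$$\begin{aligned}v^T(r-r')&=\|v\|^2+2v^TA_Uz_U+z_U^T\tilde\Lambda z_U\\&\ge\|v\|^2-v^TA_U(\tilde\Lambda+\eta I)^{-1}A_U^Tv-\eta\|z\|^2.\end{aligned}$$

Both $|J|$ and $\|\tilde D-D_U\|_F^2$ are at most $C\|z\|^2$, and the same holds with $D'_U$. For small $\epsilon$, Lemma 7 therefore applies to both states with $\kappa=\eta$. It yields

$$\sum_{j\in J}\big(q_j(s,z_j)+q_j(s',-z_j)\big)=(\alpha(s)+\alpha(s'))\|z_J\|^2-2v^T(r-r')\le4\eta\|z\|^2.$$

By (11) and $|z_j|>2\ell$, each of the two terms with index $j$ is at least $-2\eta z_j^2$. The claim follows. □

## Ties between distant states

Fix an index $i$ with $s_i^\circ=0$, and write $a=a_i$. Deleting this column gives the *reduced problem*. It is independent of $a$ and satisfies our assumptions with $2K$ in place of $K$. Denote its optimal value, minimizer and residual by $F^-$, $s^0$ and $r^0$.

Let $G(\zeta)$ be obtained by replacing $a$ with $a+\zeta b/m$, and let $F(\zeta)$ be its optimal value. This replacement leaves $b$ unchanged. Call a finite pair *crossing* if $s_i\le0<s'_i$.

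**Lemma 8** *For every $\delta>0$ there are $M,c_\delta>0$ with the following property. Let $\mathbb P(\mathcal E)\ge\delta$, let $\mathcal O$ be overwhelming, and let $Z\ge0$ be a function of the data and a finite pair. Suppose that $Z\ge s'_i-s_i$ on all crossing pairs of $G(\zeta)$ whenever $G\in\mathcal E$, $|\zeta|\le M$ and $G(\zeta)\in\mathcal O$. Then $\omega_1[Z]\ge c_\delta$.*

*Proof* Translation of $a$ gives, for every $\Xi\ge0$,

$$\mathbb E\,\Xi(G)=\mathbb E\big[\Xi(G(\zeta))\exp(-\zeta a^Tb-\zeta^2\|b\|^2/(2m))\big].\tag{12}$$

Since $a^Tb$ is bounded in probability, Lemma 2 holds for $G(\pm M)$ with probability $1-o(1)$.

Deleting coordinate $i$ of $s^*$ and using (4) gives $F(0)\ge F^--\|a\|^2(s_i^*)^2$. The variable $s_i^*$ is bounded in probability, by Lemma 2 and exchangeability of the indices where $s^\circ$ vanishes. Adding coordinate $i$ with value one to $s^0$ gives

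$$F(M)\le F^-+C-2a^Tr^0-cM.$$

Thus $F(M)<F(0)-1$ with probability as close to one as desired, if $M$ is large.

Suppose a state of $G(M)$ has $s_i\le0$. Passing to $G(0)$ changes its value by

$$2Ms_i\,b^Tr/m+M^2s_i^2\|b\|^2/m^2\le0,$$

because $b^Tr\ge cn$ and $|s_i|\le C\sqrt n$. This contradicts $F(M)<F(0)-1$. The argument at $-M$ is symmetric.

Put $P(\zeta)=\langle\mathbf1\{s_i>0\}\rangle$, evaluated at $G(\zeta)$. For large $M$, with probability at least $1-\delta/2$, we have $P(-M)=0$, $P(M)=1$, $|a^Tb|\le M$ and $\|G\|\le C_0$. By (5),

$$P'(\zeta)=\Omega_1\big[\Delta\mathbf1\{s_i>0\}\,\Delta(s_ib^Tr/m)\big]\le C\,\Omega_1[(s'_i-s_i)\mathbf1_{\rm crossing}].$$

Integrate over $[-M,M]$ and take expectations on the intersection of this event with $\mathcal E$. Formula (12) gives $\delta/2\le C_M\omega_1[Z]+o(1)$. □

Apply the lemma with $Z=(\Delta s_i)^2/(2\ell)$, and sum over the zero entries of $s^\circ$. Lemma 2 then gives

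$$\omega_1[d]\ge c_2>0.\tag{13}$$

We take $c_2$ small enough to serve for the reduced problem as well. The jumps therefore contribute a positive amount to the response of the fit. The next lemma turns this average statement into an event of positive probability.

Put $t_0=\frac12(\lambda(1-p))^{1/(2-p)}$. Let $s^1$ and $r^1$ be the minimizer and residual of the reduced problem with data $b-t_0a$. Write $\alpha_k=1-\chi_k=\alpha(s^k)$ for $k=0,1$, setting $\chi_k=0$ where states are undefined.

**Lemma 9** *There is $\delta>0$, independent of $\eta$, such that with probability at least $2\delta$,*

$$\alpha_1\le\alpha_0,\qquad a^T(r^0-r^1)\le t_0(\alpha_0-c_2/3).\tag{14}$$

*Moreover, with probability $1-o(1)$, estimate (9) holds with error $o(1)$ for $v=a$ and each of $s^0,s^1$, using its whole support and its own matrix $\Lambda$.*

*Proof* The involution $(b,a)\mapsto(b-t_0a,-a)$ exchanges $s^0$ and $s^1$. On $\|a\|\le2$ it shifts the noise by a bounded vector. By Cauchy–Schwarz, the image of an event of probability $q$ has probability at most $C\sqrt q+o(1)$. The last assertion holds for $s^0$ by independence, and hence also for $s^1$.

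Set $Y=a^TA(s^0-s^1)$, which is invariant under the involution. We have $\Omega_0[d]\ge\langle\chi\rangle$. Also, changing the noise variance by $O(1/m)$ changes its law by $o(1)$ in total variation. Integrating (6) in direction $-a$, and using (13) and Lemma 4, gives

$$\mathbb EY\ge t_0(\mathbb E\chi_0+c_2)-o(1),\qquad\mathbb EY^2\le C.$$

It follows that $Y\ge t_0(\min(\chi_0,\chi_1)+c_2/2)$ with probability at least $c$. This event is invariant under the involution. Its part where $\chi_0\le\chi_1$ therefore also has probability at least a positive constant independent of $\eta$.

Finally, $a^T(r^0-r^1)=t_0\|a\|^2-Y$, and $\|a\|\to1$ in probability. This proves (14). □

**Proposition 2** *There is $c>0$ such that $\omega_1\{d\ge c\}\ge c$.*

*Proof* Let $\mathcal E$ be the event on which both assertions of Lemma 9 hold, $s^0$ is the only reduced state, $\alpha_0\ge c$, $\|G\|\le C_0$, and $b^T(r^1-r^0)=o(m)$. By Lemma 4 and Theorem 1, $\mathbb P(\mathcal E)\ge\delta$. Take $M$ from Lemma 8, and let $\mathcal O$ be the event of Theorem 1 with $\kappa=\eta$.

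We claim that, for small $\eta$, every crossing pair considered in Lemma 8 satisfies

$$q_i(s,s'_i-s_i)\ge c(s'_i-s_i).\tag{15}$$

Suppose first that $s_i<0$. By (4), column $i$ has negative inner product with $r$. Hence

$$q_i(s,s'_i-s_i)\ge q_i(s,-s_i)+\alpha(s)s'_i(s'_i-s_i).$$

The first term is at least $-C\eta-n^{-3}$, which proves (15).

Suppose next that $s_i=0$. Then $s$ is a reduced state, so $s=s^0$ and $F(\zeta)\ge F^--n^{-3}$. On $t>0$, the function $q_i(s,t)/t$ is minimized at

$$t_*=(\lambda(1-p)/\alpha_0)^{1/(2-p)}\in[2t_0,C].$$

It suffices to show $q_i(s,t_*)\ge c$.

Apply (10) at $s^0$ with increment $t_0$, to bound the optimal value attained by $s^1$. Apply it again at $s^1$ with increment $t_1=t_*-t_0$. We obtain a reduced trial point whose value for the data $b-t_*a$ is at most

$$F^--2t_0a^Tr^0+\alpha_0t_0^2-2t_1a^Tr^1+\alpha_1t_1^2+o(1).$$

By (14), this is at most

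$$F^--2t_*a^Tr^0+\alpha_0t_*^2-\tfrac23c_2t_0t_1+o(1).$$

The residual of this point is within $C/\eta$ of $r^1$. Subtracting a further $t_*\zeta b/m$ from the data therefore changes its value by $-2t_*\zeta b^Tr^0/m+o(1)$. Giving coordinate $i$ the value $t_*$ now shows that

$$F(\zeta)\le F^-+q_i(s,t_*)-\tfrac23c_2t_0^2+o(1).$$

Thus $q_i(s,t_*)\ge c$, and (15) holds in this case too.

For a finite pair, let $Q=n^{-1}\sum_{j\in J}q_j(s,\Delta s_j)_+$, where $J$ is the set of differing signs. Lemma 8, applied at every zero entry of $s^\circ$, gives

$$\omega_1[Q]\ge c_3,$$

with $c_3$ independent of $\eta$. By Proposition 1 and Lemmas 2 and 3, the pairs with $\|\Delta s\|^2\le\epsilon n$ contribute at most $C\eta$. Fix $\eta$ so that this is at most $c_3/2$.

Since $Q\le C\|\Delta s\|^2/n\le C$, the remaining pairs have $\omega_1$-mass at least $c$. They satisfy $d\ge c$ by Lemma 2. □

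## Instability under a change of one measurement

**Theorem 2** *Under (3), the following hold for all large $n$.*

1. *With probability at least $c$, there is $s'$ with $f(s')\le f(s^*)+C$ and $\|A(s'-s^*)\|^2\ge cn$.*
2. *Fix $t\ne0$, and let $s^{**}$ be the global minimizer for $(A,b+te_1)$. There is $c_t>0$ such that, with probability at least $c_t$,*

$$\|A(s^{**}-s^*)\|^2\ge c_tn\qquad\text{and}\qquad\#\{j:\operatorname{sign}s_j^{**}\ne\operatorname{sign}s_j^*\}\ge c_tn.$$

*Proof* Let $a$ again be an independent $N(0,I/m)$ vector. Put

$$Z=\int_0^1\Omega_1^\tau\big[(a^T\Delta r)^2\mathbf1\{d\ge c\}\big]\,\mathrm d\tau\le a^T(\langle u\rangle^1-\langle u\rangle^0).$$

Proposition 2 and (6) give $\mathbb EZ\ge c$, and Lemma 4 gives $\mathbb EZ^2\le C$. Hence $Z>0$ with probability at least $c$. In that case, for some $\tau\in[0,1]$, the data $b+\tau a$ have two distant states. One of them, $s'$, satisfies $\|As'-u_0\|\ge c\sqrt n$.

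Let $E=f(s')-F$, evaluated at the original data, and let $y=a^T(As'-u_0)$. Comparison with $s^*$ at $b+\tau a$ gives $E\le2y_++n^{-3}$. Also $\psi(2a)\ge\max(0,4y-E)$. Thus $E\le\psi(2a)+2n^{-3}$. Lemma 4 and Markov's inequality prove part 1.

For part 2, constants may depend on $t$. Put $\hat a=a/\|a\|$. The function $\psi$ is convex and nondecreasing along rays from zero, so Jensen's inequality gives $\mathbb E\psi(t\hat a)\le\mathbb E\psi(2ta)\le C$. For a large constant $M$, the event in part 1 and the bound $\mathbb E_{\hat a}\psi(t\hat a)\le M$ hold together with probability at least $c$. On their intersection,

$$\psi(t\hat a)\ge2t\,\hat a^TA(s'-s^*)-C.$$

The right side exceeds $M+1$ with conditional probability at least $c$. Therefore $\mathbb E\operatorname{Var}_{\hat a}\psi(t\hat a)\ge c$.

Let $\hat u$ be the optimal fit for $b+t\hat a$. Since $\nabla\psi(t\hat a)=2(\hat u-u_0)$, the Poincaré inequality on the sphere gives

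$$c\le\frac{4t^2}{m-1}\,\mathbb E\|\hat u-u_0\|^2.$$

The fourth moment of this norm is at most $Cn^2$, so $\|\hat u-u_0\|^2\ge cn$ with probability at least $c$. The law of $(A,b)$ is invariant under left rotations, and so $\hat a$ may be replaced by $e_1$. This proves the first inequality.

It remains to compare signs. Lemmas 2 and 6 hold for both minimizers with probability $1-o(1)$, since the noise is shifted by a bounded vector. Put $z=s^{**}-s^*$, and work on the event just obtained, where $\|z\|^2\ge cn$. Suppose the signs differ only on a set $J$ with $|J|\le\theta n$.

Define $U,\tilde D,\tilde\Lambda$ as in Proposition 1, and let $D,D'$ belong to the two minimizers. Now $\tilde\Lambda z_U=A_U^T(te_1-A_Jz_J)$, and $\tilde\Lambda\succeq(D_U+D'_U)/2-\tilde D$. Strong convexity of $y^{p-2}$ on $[\ell,M]$ gives

$$c_M\sum_{j\in U_M}z_j^4\le z_U^T\tilde\Lambda z_U\le C(\|z_J\|+|t|)\sqrt n,\tag{16}$$

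where $U_M$ consists of the indices in $U$ at which both entries have magnitude at most $M$.

At most $Cn/M^2$ indices have a larger entry. By Lemma 6, we can fix $M$ so that $\|z_{U_M}\|^2\ge cn/2$ for all small $\theta$. The left side of (16) is then at least $c'n$, with $c'$ independent of $\theta$. By Lemma 6 again, the right side is smaller than $c'n$ when $\theta$ is small enough. This contradiction proves the second inequality. □

*Remark 2* The value $F$ has order $n$, whereas the gap in part 1 stays bounded. The presence of macroscopically distant points within a bounded gap is the zero-temperature form of replica symmetry breaking.

## Failure of the replica symmetric formula

With $Z\sim N(0,1)$, the replica symmetric value of $F/m$ is

$$\phi_n=\inf_{\tau\ge\sigma}\ \sup_{\beta\ge0,\ \nu>0}\Big\{2\beta\tau-\beta^2-\nu(\tau^2-\sigma^2)+\frac1m\sum_{j=1}^n\mathbb E\min_y\big[\nu y^2-2\beta Zy+\lambda|s_j^\circ+y|^p\big]\Big\}.\tag{17}$$

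At a stationary point, $\beta=\tau\nu$. With $\mu=1/\nu$, the inner minimum then applies $H_{\lambda\mu}$ to $s_j^\circ+\tau Z$. For $p=1$, formula (17) is asymptotically exact (Thrampoulidis et al. 2018).

The same description predicts that the residual behaves like $(w+\sqrt{\tau^2-\sigma^2}\,g)/\mu$, with $g$ an independent standard Gaussian vector. It also predicts that the prediction error

$$X=\|x\|^2/m=\sigma^2+\|s-s^\circ\|^2/m$$

equals $\tau^2$. Whatever the values of $\tau$ and $\mu$, it therefore predicts $\sigma^4R=XW^2$.

**Theorem 3** *Under (3), for all large $n$, the global minimizer satisfies*

$$\mathbb E[\sigma^4R-XW^2]\ge c.$$

*Moreover, $F/m\ge\phi_n+c$ with overwhelming probability.*

*Proof* Let $\bar\varphi$ be the mean of the two values of $\varphi$ on a finite pair, and its value at the state on an infinitesimal pair. In both cases, $\Delta(\varphi\varphi')=\bar\varphi\Delta\varphi'+\bar\varphi'\Delta\varphi$. Put $d'=\|\Delta s\|^2/m$, which is comparable to $d$ by Lemma 2. Let $x^\circ=(0,\sigma\sqrt m)$, so that $Gx^\circ=w$.

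Since $\nabla_Gf=2rx^T$, integration by parts and (5) give

$$m\,\mathbb E\langle G:V\rangle=\mathbb E\langle\operatorname{div}_GV\rangle-\omega[\Delta V:\Delta(rx^T)],$$

where the colon is the Frobenius inner product. We use the three fields

$$V=W\,rx^T,\qquad V=\sigma^{-2}WX\,r(x^\circ)^T,\qquad V=R\,wx^T.$$

Their divergences at fixed $s$ are $m^2WX$, $m^2WX$ and $m^2\sigma^2R$, up to $O(m)$. The product rule gives

$$\begin{aligned}m^{-2}\Delta(rx^T):\Delta(rx^T)&=\bar Rd'+\bar Xd+\tfrac12\Delta R\Delta X-\tfrac12dd'\mathbf1_{\rm finite},\\m^{-2}\Delta(r(x^\circ)^T):\Delta(rx^T)&=\sigma^2d,\\m^{-2}\Delta(wx^T):\Delta(rx^T)&=\bar Wd'+\tfrac12\Delta W\Delta X.\end{aligned}$$

The terms in which $\Delta$ falls on a scalar factor of $V$ are bounded, after division by $m^2$, by $C(|\Delta R|+|\Delta W|)\sqrt d$. For the second field this uses $\bar r(x^\circ)^T:\Delta(rx^T)=\frac12\sigma^2m^2\Delta R$. The same bound covers $\Delta R\Delta X$, $\Delta W\Delta X$ and $(\overline{WX}-\bar W\bar X)d$. By Lemma 3, its $\omega$-integral is $o(1)$. We obtain

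$$\begin{aligned}\mathbb E\langle W(R-X)\rangle+\omega[\bar W\bar Rd'+\bar W\bar Xd]&=\tfrac12\omega_1[\bar Wdd']+o(1),\\\mathbb E\langle WX(W/\sigma^2-1)\rangle+\omega[\bar W\bar Xd]&=o(1),\\\mathbb E\langle R(W-\sigma^2)\rangle+\omega[\bar W\bar Rd']&=o(1).\end{aligned}$$

Subtracting the last two identities from the first yields

$$\mathbb E\langle\sigma^4R-XW^2\rangle=\frac{\sigma^2}2\,\omega_1[\bar Wdd']+o(1).\tag{18}$$

The right side is at least $c$ by Lemma 6 and Proposition 2. Lemmas 2 and 4 allow us to replace the average over states by the value at $s^*$. This proves the first assertion.

In particular, $\sigma^4R-XW^2\ge c$ with probability at least $c$. Put

$$N(h)=\big(\|G(x+hx^\circ)\|-\|x+hx^\circ\|\big)/\sqrt m.$$

On that event, $N'(0)=W/\sqrt R-\sigma^2/\sqrt X\le-c$, and $N''$ is bounded near zero. For a small constant $h>0$, it follows that

$$N(h)\le\sqrt R-\sqrt X-c_4.\tag{19}$$

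We now use the inequality of Gordon (1988): for a nonempty subset $\mathcal S$ of the unit sphere and a standard Gaussian $g\in\mathbb R^m$,

$$\mathbb E\inf_{z\in\mathcal S}\|Gz\|\ge\big(\mathbb E\|g\|-\mathsf w(\mathcal S)\big)/\sqrt m.$$

Let $(\tau,\varrho)$ range over a bounded grid of mesh $\epsilon$, with $\tau\ge\sigma$, and set

$$\mathcal S_{\tau,\varrho}=\{s:\ \tau-\epsilon\le\sqrt X\le\tau,\ \rho(s)\le m\varrho\}.$$

Apply Gordon's inequality to the normalized vectors $x+hx^\circ$ from each set. With concentration, it shows that $N(h)\ge-\mathsf w(\mathcal S_{\tau,\varrho})/m-C\epsilon$ throughout all these sets, with overwhelming probability.

Choose a grid point with $s^*\in\mathcal S_{\tau,\varrho}$ and $\varrho\le\rho(s^*)/m+\epsilon$. For small $\epsilon$, (19) gives

$$\mathsf w(\mathcal S_{\tau,\varrho})/m\ge\tau-\sqrt R+c_4/2.$$

Restrict the joint inner minimization in (17) to $\mathcal S_{\tau,\varrho}$. For every $\beta$ and $\nu$, the expression in braces is then at most

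$$2\beta\tau-\beta^2+\varrho-2\beta\,\mathsf w(\mathcal S_{\tau,\varrho})/m\le\varrho+(\sqrt R-c_4/2)_+^2\le F/m+\epsilon-c.$$

Taking $\epsilon$ small shows that $F/m\ge\phi_n+c$ with probability at least $c$. By (7), the same holds with overwhelming probability after reducing $c$. □

## Conclusion

In the noisy Gaussian model (3), the jump of the thresholding operator makes the global minimizer of (1) unstable for every $0<p<1$ and every $\lambda>0$. With probability bounded below, a change in one measurement alters a positive fraction of the signed support. By (18), the same distant ties invalidate the replica symmetric description. Both effects belong to the exact minimizer, so a more accurate solver does not remove them.

The constants are not explicit and may be very small. We do not determine the true limiting value, or show that the mean squared error taken alone differs from its prediction. The noiseless case, the case $p=0$ and the regime $m/n\to0$ are not covered.

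## References

Auffinger A, Chen W-K, Zeng Q (2020) The SK model is infinite step replica symmetry breaking at zero temperature. Commun Pure Appl Math 73:921–943

Bayati M, Montanari A (2012) The LASSO risk for Gaussian matrices. IEEE Trans Inf Theory 58:1997–2017

Bereyhi A, Müller R, Schulz-Baldes H (2017) Replica symmetry breaking in compressive sensing. arXiv:1704.08013

Breiman L (1996) Heuristics of instability and stabilization in model selection. Ann Stat 24:2350–2383

Chatterjee S (2014) Superconcentration and related topics. Springer, Cham

Chen X, Xu F, Ye Y (2010) Lower bound theory of nonzero entries in solutions of $l_2$-$l_p$ minimization. SIAM J Sci Comput 32:2832–2852

de Almeida JRL, Thouless DJ (1978) Stability of the Sherrington–Kirkpatrick solution of a spin glass model. J Phys A 11:983–990

Donoho DL, Maleki A, Montanari A (2009) Message-passing algorithms for compressed sensing. Proc Natl Acad Sci USA 106:18914–18919

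Gordon Y (1988) On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In: Geometric aspects of functional analysis. Lecture Notes in Mathematics 1317. Springer, pp 84–106

Hu Y, Li C, Meng K, Yang X (2021) Linear convergence of inexact descent method and inexact proximal gradient algorithms for lower-order regularization problems. J Glob Optim 79:853–883

Jiao H, Chen Y, Yin J (2016) Optimality condition and iterative thresholding algorithm for $l_p$-regularization problems. SpringerPlus 5:1873

Kabashima Y, Wadayama T, Tanaka T (2009) A typical reconstruction limit of compressed sensing based on $L_p$-norm minimization. arXiv:0907.0914

Le Doussal P, Müller M, Wiese KJ (2012) Equilibrium avalanches in spin glasses. Phys Rev B 85:214402

Mikkelsen FR, Hansen NR (2018) Degrees of freedom for piecewise Lipschitz estimators. Ann Inst Henri Poincaré Probab Stat 54:819–841

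Rangan S, Fletcher AK, Goyal VK (2012) Asymptotic analysis of MAP estimation via the replica method and applications to compressed sensing. IEEE Trans Inf Theory 58:1902–1923

Thrampoulidis C, Abbasi E, Hassibi B (2018) Precise error analysis of regularized M-estimators in high dimensions. IEEE Trans Inf Theory 64:5592–5628

Tibshirani RJ (2015) Degrees of freedom and model search. Stat Sin 25:1265–1296

Toninelli FL (2002) About the Almeida–Thouless transition line in the Sherrington–Kirkpatrick mean-field spin glass model. Europhys Lett 60:764–767

Vershynin R (2018) High-dimensional probability. Cambridge University Press, Cambridge

Xu Z, Chang X, Xu F, Zhang H (2012) $L_{1/2}$ regularization: a thresholding representation theory and a fast solver. IEEE Trans Neural Netw Learn Syst 23:1013–1027

Zheng L, Maleki A, Weng H, Wang X, Long T (2017) Does $\ell_p$-minimization outperform $\ell_1$-minimization? IEEE Trans Inf Theory 63:6896–6935
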